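# Sharp Reverse Wasserstein Bounds for Completely Random Measures

Claude

*Autonomous unpublished manuscript*

*Disuguaglianze di Wasserstein Inverse Ottimali per Misure Completamente Aleatorie*

**Abstract** Consider two completely random measures with finite mean, no fixed atoms and no deterministic part. The Wasserstein distance between the masses they give to a half-line is at most the $L^1$ distance between their Lévy tail integrals. We prove an inequality in the opposite direction. We then find, up to constants, how large the upper bound can be when the distance is at most $\varepsilon$ on every half-line, one measure being arbitrary and the other a standard prior with diffuse base measure of mass $\theta$. For Gamma priors the answer is $\varepsilon^{1/(1+\theta)}$. For generalized Gamma priors of index $\sigma\in(0,1)$ it is $(\log 1/\varepsilon)^{\max(\sigma,1-\sigma)-1/\sigma}$, with an extra factor $\log\log 1/\varepsilon$ at $\sigma=1/2$.

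**Abstract** *Per misure completamente aleatorie con media finita, prive di atomi fissi e di parte deterministica, limitiamo dal basso la distanza di Wasserstein tramite la distanza $L^1$ tra le code delle misure di Lévy. Quando una delle due misure è Gamma o Gamma generalizzata, con misura base diffusa e finita, determiniamo il modulo di continuità ottimale a meno di costanti.*

**Key words:** Bayesian nonparametrics, Completely random measures, Gaussian quadrature, Modulus of continuity, Wasserstein distance.

## 1 Introduction

Nonparametric priors built on completely random measures (CRMs) are specified through Lévy intensities, and the laws of their masses are rarely explicit. Catalano, Lijoi and Prünster [5] proposed to compare two such priors by

$$d_W(\tilde\mu_1,\tilde\mu_2)=\sup_{x\in\mathbb R}W\big(\tilde\mu_1((-\infty,x]),\tilde\mu_2((-\infty,x])\big),$$

where $W$ is the Wasserstein distance of order one. In terms of the Lévy tail integrals $U_{i,x}$ of the two masses, their main theorem reads

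$$\Big|\int_0^\infty (U_{1,x}-U_{2,x})\Big|\le W\big(\tilde\mu_1((-\infty,x]),\tilde\mu_2((-\infty,x])\big)\le\int_0^\infty |U_{1,x}-U_{2,x}|. \tag{1}$$

The two sides agree for the pairs of Gamma CRMs treated in [5]. However, the left side vanishes as soon as the priors have the same mean measure. In that case (1) does not tell whether the right side reflects a real difference between the laws.

The bounds were developed further in [6]. The right side has since been studied as a distance in its own right, the extended Wasserstein distance [3, 4], while the general lower bound in [3] again compares mean measures. Mariucci and Reiß [13] relate Wasserstein distances between Lévy marginals to Fourier distances. Autran [1] obtains local expansions, and two-sided bounds for grid approximations, in the presence of a Gaussian component. Neumann and Reiß [14] recover a Lévy measure from its marginal law in weak Fourier norms. Inversion inequalities for $W$ are known in linear deconvolution [8, 15]. We are not aware of an earlier reverse of the upper bound in (1) for infinitely active CRMs.

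Theorem 1 gives such a reverse inequality, with absolute constants and with no regularity assumption on the Lévy measures. We also determine how loose the upper bound can be at the usual priors. Fix a homogeneous prior $\tilde\mu_1$ with diffuse base measure of mass $\theta$, and let $\tilde\mu_2$ range over all CRMs with finite mean, no fixed atoms and no deterministic part. As $\varepsilon\to0$, with $L=\log(1/\varepsilon)$, the largest possible value of the upper bound has the following exact order.

| Prior $\tilde\mu_1$ | Total masses, $W\le\varepsilon$ | All half-lines, $d_W\le\varepsilon$ |
|---|---|---|
| Gamma | $\varepsilon^{1/(1+\theta)}L$ | $\varepsilon^{1/(1+\theta)}$ |
| Generalized Gamma, $0<\sigma<1/2$ | $L^{1-\sigma-1/\sigma}$ | $L^{1-\sigma-1/\sigma}$ |
| Inverse Gaussian, $\sigma=1/2$ | $L^{-3/2}\log L$ | $L^{-3/2}\log L$ |
| Generalized Gamma, $1/2<\sigma<1$ | $L^{\sigma-1/\sigma}$ | $L^{\sigma-1/\sigma}$ |

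Thus the best reverse inequality is of Hölder type at a Gamma prior, whereas at a generalized Gamma prior the distance can be exponentially smaller than its bound. In the last three rows the usual kernel smoothing argument gives only $L^{1-1/\sigma}$. The improvement, and the transition at $\sigma=1/2$, come from the positivity of the jumps.

Section 2 fixes the notation and Section 3 proves the general inequality. Sections 4 and 5 treat priors of Gamma and generalized Gamma type, each with a matching example. Section 5 ends with a consequence for the minimax estimation of Lévy measures.

## 2 Preliminaries

Let $\mathscr L$ be the set of measures $\nu$ on $(0,\infty)$ with $\int s\,\nu(ds)<\infty$. We identify densities with the corresponding measures. For $\nu\in\mathscr L$, let $P_\nu$ be the law with Laplace transform $e^{-\psi_\nu}$, where

$$\psi_\nu(z)=\int(1-e^{-zs})\,\nu(ds)\ \ge\ \frac12\int(1\wedge zs)\,\nu(ds).$$

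Put $U_\nu(s)=\nu((s,\infty))$ for $s>0$ and $U_\nu(s)=0$ otherwise. We write $\|\cdot\|$ both for the $L^1$ norm and for the total variation norm, and $\hat m(\xi)=\int e^{i\xi s}m(ds)$. The characteristic function of $P_\nu$ is $\phi_\nu=\exp(i\xi\hat U_\nu)$. A subscript $\nu_i$ is shortened to $i$. The extended Wasserstein distance is

$$W_*(\nu_1,\nu_2)=\|U_1-U_2\|.$$

In [5] the upper bound is a limit of compound Poisson approximations of rate $r$. These have tails $U_i\wedge r$, so the limit equals $W_*$ by dominated convergence.

Throughout, a CRM is a completely random measure on $\mathbb R$ with finite mean total mass, no fixed atoms and no deterministic part. If $\tilde\mu_i$ has Lévy intensity $\nu_i(ds,dy)$, then $\tilde\mu_i((-\infty,x])$ has law $P_{\nu_{i,x}}$, where $\nu_{i,x}(ds)=\nu_i(ds\times(-\infty,x])\in\mathscr L$. The upper bound that (1) gives for $d_W$ is

$$d_*(\tilde\mu_1,\tilde\mu_2)=\sup_xW_*(\nu_{1,x},\nu_{2,x}).$$

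**Definition 1.** Let $\tilde\mu_1$ have intensity $\rho(s)\,ds\,\alpha(dy)$, where $\rho\in\mathscr L$ and $\alpha$ is diffuse with total mass $\theta\in(0,\infty)$. Write $A(x)=\alpha((-\infty,x])$. The *reverse moduli* of $\tilde\mu_1$ are

$$\omega(\varepsilon)=\sup\{W_*(\theta\rho,\nu):\ \nu\in\mathscr L,\ W(P_{\theta\rho},P_\nu)\le\varepsilon\},$$

$$\Omega(\varepsilon)=\sup\{d_*(\tilde\mu_1,\tilde\mu_2):\ \tilde\mu_2\text{ a CRM},\ d_W(\tilde\mu_1,\tilde\mu_2)\le\varepsilon\}.$$

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. They are absolute in Sections 2 and 3. Afterwards they may depend on $\rho$ and $\theta$.

Given $\nu_1,\nu_2\in\mathscr L$, set $V=U_2-U_1$ and $G(s)=P_2((s,\infty))-P_1((s,\infty))$. Then $\|V\|=W_*(\nu_1,\nu_2)$ and $\|G\|=W(P_1,P_2)$. By Fubini's theorem, for every Lipschitz $f$ with $f(0)=0$,

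$$\int f\,d(\nu_2-\nu_1)=\int f'V,\qquad i\xi\hat G=\phi_2-\phi_1=\phi_1\,(e^{i\xi\hat V}-1). \tag{2}$$

The second identity gives $G=V*\int_0^1P_{(1-r)\nu_1+r\nu_2}\,dr$, a standard type of interpolation (cf. [12]). Consequently,

$$W(P_1,P_2)\le\|V*P_{\nu_0}\|\quad\text{and}\quad|\phi_2-\phi_1|\le|\xi\hat V\phi_{\nu_0}|\qquad\text{if }0\le\nu_0\le\nu_1,\nu_2. \tag{3}$$

The choice $\nu_0=0$ recovers $W\le W_*$.

If $g\ge0$ is integrable, vanishes on $(-\infty,0]$ and is nonincreasing on $(0,\infty)$, then

$$\|g-g(\cdot-t)\|=2\int_0^{|t|}g. \tag{4}$$

Fix an even probability density $K$ with finite first moment and with $\hat K=0$ outside $[-1,1]$, for instance $K(s)\propto(\sin(s/4)/s)^4$. Let $K_R(s)=RK(Rs)$. Since $\int_0^{|t|}U_\nu=\int(s\wedge|t|)\,d\nu\le2(1+R|t|)\psi_\nu(R)/R$, formula (4) yields

$$\|U_\nu-U_\nu*K_R\|\le C\psi_\nu(R)/R. \tag{5}$$

Finally, we write $N(\hat m)=\|m\|$ for a finite complex measure $m$, and

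$$N_R(a)=\inf\{\|m\|:\ \hat m=a\text{ on }[-R,R]\}.$$

The functions on $[-R,R]$ with finite $N_R$ form a Banach algebra, namely a quotient of the measure algebra, and $N_R$ dominates the supremum norm. Rescaling a smooth compactly supported extension of $i\xi$ from $[-1,1]$ shows that $N_R(i\xi)\le C_0R$, with $C_0\ge1$ absolute. Splitting $\nu$ at $1/R$ then gives

$$N_R(i\xi\hat U_\nu)\le C_0R\int_{(0,1/R]}s\,d\nu+2U_\nu(1/R),\qquad\text{so that}\quad N_R(1/\phi_\nu)\le e^{C\psi_\nu(R)}. \tag{6}$$

## 3 Reverse Bounds for Completely Random Measures

For $R>0$ and an integer $n\ge1$ define the weight

$$w_{R,n}(s)=\min\Big\{s,\ \sqrt{\frac{s}{nR}},\ \frac1R\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\nu_1,\nu_2\in\mathscr L$, all $R>0$ and all integers $n\ge1$,*

$$W(P_1,P_2)\ \ge\ e^{-C(n+\psi_1(R))}\Big(W_*(\nu_1,\nu_2)-C\int w_{R,n}\,d\nu_1\Big).$$

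Applied to $\nu_{1,x}$ and $\nu_{2,x}$, this is a lower bound for the middle term of (1). It depends on $\nu_2$ only through $W_*$. It is positive for large $R$ whenever $\nu_1\neq\nu_2$, since the integral tends to zero.

The proof uses two lemmas. The first combines kernel smoothing, as in deconvolution [8, 15], with the logarithmic series used in decompounding [2]. Put $c_0=1/(2C_0)$.

**Lemma 1.** *Suppose that $W(P_1,P_2)\le\varepsilon$, that $\Lambda\ge\max\{N_R(1/\phi_1),e^{\psi_1(R)}\}$, and that $R\Lambda\varepsilon\le c_0$. Then*

1. $\|V*K_R\|\le2\Lambda\varepsilon\le1/R$;
2. $|\psi_2(z)-\psi_1(z)|\le2R\Lambda\varepsilon\le1$ *for* $0\le z\le R$;
3. $\|V\|\le C(1+\psi_1(R))/R$.

*Proof.* Let $a=\hat G/\phi_1$, so that $N_R(a)\le\Lambda\varepsilon$ and $N_R(i\xi a)\le1/2$. By (2), $e^{i\xi\hat V}=1+i\xi a$. Both $i\xi\hat V$ and the principal logarithm of $1+i\xi a$ are continuous on $[-R,R]$ and vanish at $0$, so they coincide there. Hence

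$$\hat V=a\sum_{j\ge0}\frac{(-i\xi a)^j}{j+1}\quad\text{on }[-R,R],\qquad N_R(\hat V)\le2\Lambda\varepsilon.$$

If $\hat m=\hat V$ on $[-R,R]$, then $m*K_R=V*K_R$. This proves part 1.

The function $e^{-zs}$ is $z$-Lipschitz on $[0,\infty)$. Therefore $|e^{\psi_1(z)-\psi_2(z)}-1|\le R\Lambda\varepsilon\le1/2$, which gives part 2. Part 3 follows from the first two parts and from (5) applied to $\nu_1$ and $\nu_2$. ∎

The second lemma is a form of the classical endpoint improvement of Jackson's theorem, due to Timan and Telyakovskii; see [9, Ch. 8]. Estimates of this type were used for Wasserstein bounds in [11]. We prove the version that we need. Let $v_n(u)=\min\{u,\sqrt u/n\}$.

**Lemma 2.** *If $F$ is 1-Lipschitz on $[0,1]$ and $F(0)=0$, there is a polynomial $p$ of degree at most $2n$ with $|F-p|\le Cv_n$ on $[0,1]$. There is also a polynomial $S$ of degree at most $n$ with $S\asymp v_n$ on $[0,1]$.*

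*Proof.* Write $u=\sin^2(\varphi/2)$. For $\varphi\in[0,\pi]$ we have $v_n(u)\asymp\min\{\varphi^2,\varphi/n\}$. The even periodic function $\Phi(\varphi)=F(\sin^2(\varphi/2))$ satisfies $|\Phi'(\varphi)|\le|\varphi|$ almost everywhere.

Let $J(t)\propto(\sin(nt/2)/\sin(t/2))^4$ be the Jackson kernel, with integral one on $[-\pi,\pi]$. Its normalizing factor is of order $n^{-3}$, and on this interval

$$J(t)+|J'(t)|/n\le Cn(1+n|t|)^{-4}.$$

The periodic convolution $T=J*\Phi$ is an even trigonometric polynomial of degree at most $2n-2$. For $\varphi\in[0,\pi]$,

$$|T(\varphi)-\Phi(\varphi)|\le\int J(t)\,|t|\,(\varphi+|t|)\,dt\le C(\varphi/n+n^{-2}),$$

$$|T''(\varphi)|\le\int|J'(t)|\,(\varphi+|t|)\,dt\le C(n\varphi+1).$$

Set $p(u)=T(\varphi)-T(0)$. If $\varphi\ge1/n$, the first estimate, used at $\varphi$ and at $0$, gives $|F-p|\le C\varphi/n$. If $\varphi\le1/n$, the second estimate and $T'(0)=0$ give $|F|+|p|\le C\varphi^2$.

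For the last claim take $S(u)=n^{-1}\sum_{j=1}^n j^{-2}(1-\cos j\varphi)$. The $j$th summand is at most $\min\{\varphi^2,2j^{-2}\}$, and it is at least $2\varphi^2/\pi^2$ when $j\le\pi/\varphi$. Summing gives $S\asymp\min\{\varphi^2,\varphi/n\}$. ∎

*Proof of Theorem 1.* After multiplying all jumps by $R$ we may assume that $R=1$. Write $w=w_{1,n}$, $\varepsilon=W(P_1,P_2)$ and $\Lambda=e^{C\psi_1(1)}$, with $C\ge1$ as in (6). It suffices to show that

$$\|V\|\le C\int w\,d\nu_1+e^{Cn}(1+\psi_1(1))\Lambda\varepsilon.$$

If $\Lambda\varepsilon>c_0$, this follows from part 3 of Lemma 1, applied with radius $c_0/(\Lambda\varepsilon)<1$. We therefore assume $\Lambda\varepsilon\le c_0$, so that Lemma 1 applies with radius one.

*Step 1: polynomial test functions.* Put $u(s)=1-e^{-s/(2n)}$. Since $u(s)\asymp\min\{s/n,1\}$, we have $nv_n(u(s))\asymp w(s)$.

Let $p(u)=\sum_{j=0}^{2n}a_j(1-u)^j$ satisfy $p(0)=0$ and $|p|\le Cn$ on $[0,1]$. Its coefficients in the shifted Chebyshev basis are at most $2Cn$ in absolute value. By the three-term recurrence, the absolute coefficients of the $j$th basis polynomial in powers of $1-u$ add up to at most $7^j$. Thus $\sum|a_j|\le e^{Cn}$. As $\sum a_j=0$, we have $\int p(u(s))\,\nu_i(ds)=-\sum a_j\psi_i(j/(2n))$. Part 2 of Lemma 1 gives

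$$\Big|\int p(u(s))\,(\nu_2-\nu_1)(ds)\Big|\le e^{Cn}\Lambda\varepsilon. \tag{7}$$

Taking $p=nS$, we obtain

$$\int w\,d\nu_2\le C\int w\,d\nu_1+e^{Cn}\Lambda\varepsilon. \tag{8}$$

*Step 2: small jumps.* Let $f(s)=\int_0^s\operatorname{sign}V$, so that $\|V\|=\int f\,d(\nu_2-\nu_1)$. Split $f=f_1+f_2$ with $f_1(s)=f(s\wedge2n)$. Then $f_1(s)=F(u(s))$ for a function $F$ on $[0,1]$ with $F(0)=0$ and Lipschitz constant at most $2en$. Lemma 2 provides a polynomial $p$ to which (7) applies, with

$$|f_1(s)-p(u(s))|\le Cw(s).$$

*Step 3: large jumps.* Extend $f_2$ by zero to the negative axis. It is 1-Lipschitz and vanishes on $(-\infty,2n]$. Let $f_3=K*f_2-(K*f_2)(0)$. By (2), the symmetry of $K$ and part 1 of Lemma 1,

$$\Big|\int f_3\,d(\nu_2-\nu_1)\Big|=\Big|\int f_2'\,(K*V)\Big|\le2\Lambda\varepsilon.$$

For $s\ge n$ we have $|f_2(s)-f_3(s)|\le2\int|t|K(t)\,dt\le Cw(s)$, because $w(s)=1$. For $0\le s\le n$ we have $f_2(s)=0$ and $|f_3'(s)|\le\int_{|t|\ge n}K\le C/n$. Hence $|f_2(s)-f_3(s)|\le Cs/n\le Cw(s)$ there too.

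Steps 2 and 3 give $\|V\|\le C\int w\,d(\nu_1+\nu_2)+e^{Cn}\Lambda\varepsilon$, and (8) completes the proof. ∎

As a first consequence, the upper bound in (1) is accurate up to a constant factor, against all competitors, exactly under finite activity.

**Corollary 1.** *Let $\nu_1\in\mathscr L$. Then $\inf_{\nu_2\in\mathscr L,\,\nu_2\ne\nu_1}W(P_1,P_2)/W_*(\nu_1,\nu_2)>0$ if and only if $\nu_1$ is a finite measure.*

*Proof.* If $\nu_1$ is finite, then $\psi_1$ is bounded, and we let $R\to\infty$ in Theorem 1 with $n=1$.

Otherwise, given $M>0$, choose $0<a<b$ such that $m_-=\nu_1([a,b))$ and $m_+=\nu_1([b,\infty))$ both exceed $M$. For $0<h<am_-$, define $\nu_2$ by moving the jumps in $[a,b)$ down by $h/m_-$ and those in $[b,\infty)$ up by $h/m_+$. The two moves change the tail integral on opposite sides of $b$, so $W_*=2h$. If $Y_\pm$ are the Poisson counts of the moved jumps, then $W\le h\,\mathbb E|Y_+/m_+-Y_-/m_-|\le h\sqrt{2/M}$. ∎

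## 4 Gamma Completely Random Measures

In this section we assume that, for some $s_0>0$,

$$\rho(s)\ge c/s\ \text{ on }(0,s_0],\qquad\int_0^1|\rho(s)-1/s|\,ds<\infty. \tag{9}$$

This covers the Gamma CRM, $\rho(s)=e^{-bs}/s$, and the beta CRM written as $\rho(s)=s^{-1}(1-s)^{b-1}\mathbb 1_{(0,1)}(s)$, for every $b>0$.

**Theorem 2.** *Let $\tilde\mu_1$ be as in Definition 1, with $\rho$ satisfying (9). As $\varepsilon\to0$,*

$$\omega(\varepsilon)\asymp\varepsilon^{1/(1+\theta)}\log(1/\varepsilon),\qquad\Omega(\varepsilon)\asymp\varepsilon^{1/(1+\theta)}.$$

*Proof.* Let $k=\lceil\theta\rceil$. For $R\ge2$ put

$$g(s)=\frac{e^{-s}-e^{-Rs}}{s}=\int_1^Re^{-sz}\,dz\quad(s>0),\qquad g(s)=0\quad(s\le0).$$

Then $e^{-\hat g}=(1-i\xi)/(R-i\xi)=1-(R-1)/(R-i\xi)$, and the last fraction is the transform of a subprobability measure. The binomial series therefore gives

$$N(e^{-\beta\hat g})\le\sum_{j\ge0}\Big|\binom\beta j\Big|\le2\qquad(0\le\beta\le1). \tag{10}$$

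By (9), the function $\rho(s)-e^{-s}/s$ is integrable on $(0,\infty)$. Hence, uniformly in $t\in[0,\theta]$,

$$\phi_{t\rho}=(1-i\xi)^{-t}E_t\quad\text{with }N(E_t^{\pm1})\le C,\qquad\psi_{t\rho}(R)\le t\log R+C. \tag{11}$$

*Step 1: upper bound for $\omega$.* Write

$$(1-i\xi)^t=R^t\,\big(e^{-(t/k)\hat g}\big)^k\,(1-i\xi/R)^k\,(1-i\xi/R)^{t-k}.$$

The last factor is a characteristic function, and $N_R(1-i\xi/R)\le1+C_0$. With (10) and (11), this shows that for $\nu_1=t\rho$ we may take $\Lambda=C_1R^t$ in Lemma 1, where $C_1\ge1$ does not depend on $t$ or $R$.

Let $L=\log(1/\varepsilon)$ be large and set

$$R(t)=(c_0/C_1)\,\varepsilon^{-1/(1+t)}.$$

Then $C_1R(t)^{1+t}\varepsilon\le c_0$. So Lemma 1 applies with radius $R(t)$ whenever $W(P_{t\rho},P_{\nu_2})\le\varepsilon$. Its part 3, with $t=\theta$, gives $\omega(\varepsilon)\le CL/R(\theta)$.

*Step 2: upper bound for $\Omega$.* Suppose $d_W(\tilde\mu_1,\tilde\mu_2)\le\varepsilon$, and put

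$$V_x=U_{2,x}-U_{1,x},\qquad M=\sup_xR(A(x))\,\|V_x\|,\qquad\eta=2(1+\theta)^2/L.$$

The number $M$ is finite because both CRMs have finite mean. Fix $x$ and let $R=R(A(x))$. If $A(x)>\eta$, use the continuity of $A$ to choose $x'<x$ with $A(x')=A(x)-\eta$. Then $R(A(x'))\ge e^2R$. If $A(x)\le\eta$, take $x'=-\infty$, so that $\nu_{i,x'}=0$ and $V_{x'}=0$.

The Laplace exponent of $\nu_{1,x}-\nu_{1,x'}$ at $R$ is at most $\eta\psi_\rho(R)\le C$. By part 2 of Lemma 1, used at $x$ and at $x'$, that of the positive measure $\nu_{2,x}-\nu_{2,x'}$ is at most $C+2$. Now decompose

$$V_x=V_x*K_R+(V_x-V_{x'})*(\delta_0-K_R)+V_{x'}*(\delta_0-K_R).$$

Part 1 of Lemma 1 bounds the first term and (5) bounds the second. Thus

$$R\|V_x\|\le C+2R\|V_{x'}\|\le C+2e^{-2}M.$$

Taking the supremum over $x$ gives $M\le C$, whence $d_*\le C/R(\theta)$.

*Step 3: an oscillating perturbation.* Let now $h=1/R$ be a small free parameter. Choose a multiple $s_1$ of $\pi h$ in $[s_0/4,s_0/2]$, let $\bar g=g\mathbb 1_{(0,s_1)}$, and define

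$$Z(s)=h\sin(s/h)\,\bar g(s),\qquad Q=\tfrac12(\delta_0-\delta_{\pi h}),\qquad V^\circ=Q^{*k}*Z,\qquad\gamma=-(V^\circ)'.$$

The function $V^\circ$ is absolutely continuous on $\mathbb R$ and supported in $[0,s_0]$. It is the tail integral of $\gamma$, and $\hat\gamma=i\xi\hat V^\circ$.

Since $0\le-hg'\le g\le\min\{1/h,1/s\}$, we have $|Z'|\le2\min\{1/h,1/s\}$ on $(0,\infty)$. Moreover, $s\le(1+k\pi)\max\{h,s-j\pi h\}$ for $0\le j\le k$. Hence $|\gamma(s)|\le C/s$. By (9) there is $\kappa\in(0,1/\theta]$, independent of $h$, such that $\kappa|\gamma|\le\rho/2$.

A shift by $\pi h$ reverses the sign of $\sin(s/h)$, so

$$V^\circ(s)=h\sin(s/h)\,2^{-k}\sum_{j=0}^k\binom kj\bar g(s-j\pi h).$$

There is no cancellation in this sum. As $g(s)\ge c/s$ on $[\pi h,s_1]$,

$$\|V^\circ\|=\|Z\|\ge ch\log(1/h). \tag{12}$$

*Step 4: the effect on the law.* We claim that

$$W(P_{t\rho},P_{t\rho+\beta\gamma})\le Ch^{1+t}\qquad(0<t\le\theta,\ 0\le\beta\le\kappa t). \tag{13}$$

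Let $\tau(s)=-\cos(s/h)g(s)$. The sign reversal, (4) and $g\le1/h$ give

$$\|Z-Q*Z\|\le\pi h,\qquad\|\tau-Q*\tau\|\le\pi.$$

Also $\|Z'+\tau\|\le hg(0+)+\int_{s_1}^\infty g\le C$. Since $\|Q\|=1$, it follows that $\|\gamma-\tau\|\le C$. Now $\hat\tau(\xi)=-\frac12\hat g(\xi+R)-\frac12\hat g(\xi-R)$, and $N$ is invariant under translation. So (10) yields

$$N(e^{r\hat\gamma})\le4e^{\|\gamma-\tau\|}\le C\qquad(0\le r\le1).$$

Write $q=\hat Q$. For the pair of laws in (13), identity (2) gives two expressions for $\hat G$:

$$\hat G=\phi_{t\rho}\,\frac{e^{\beta\hat\gamma}-1}{i\xi}=\phi_{t\rho}\,q^k\hat Z\int_0^\beta e^{r\hat\gamma}\,dr.$$

Multiply the first by $q^{k+1}$, the second by $1-q^{k+1}$, and add:

$$\hat G=\phi_{t\rho}\,q^k\Big[\frac q{i\xi}(e^{\beta\hat\gamma}-1)+(1-q^{k+1})\hat Z\int_0^\beta e^{r\hat\gamma}\,dr\Big].$$

Here $N(q/(i\xi))=\pi h/2$ and $N((1-q^{k+1})\hat Z)\le(k+1)\pi h$. The bracket thus has norm at most $Ch$.

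The Gamma density of shape $t/k\le1$ is nonincreasing, so (4) gives $N((1-i\xi)^{-t/k}q)\le2(\pi h)^{t/k}$. By (11), $N(\phi_{t\rho}q^k)\le Ch^t$. This proves (13).

*Step 5: lower bounds.* For $\nu=\theta(\rho+\kappa\gamma)$, estimates (12) and (13) give

$$W(P_{\theta\rho},P_\nu)\le Ch^{1+\theta},\qquad W_*(\theta\rho,\nu)\ge ch\log(1/h).$$

For $\Omega$, choose $x_0$ with $A(x_0)=\theta-1/\log(1/h)$, and give $\tilde\mu_2$ the intensity $(\rho(s)+\kappa\gamma(s)\mathbb 1_{\{y>x_0\}})\,ds\,\alpha(dy)$. The two masses have the same law for $x\le x_0$, and (13) applies for $x>x_0$. Hence

$$d_W\le Ch^{1+A(x_0)}=Ce\,h^{1+\theta},\qquad d_*=\kappa\|V^\circ\|/\log(1/h)\ge ch.$$

In both cases we take $h=c\varepsilon^{1/(1+\theta)}$. ∎

*Remark 1.* For a Gamma prior, Theorem 2 and (1) say that $c\,d_*^{1+\theta}\le d_W\le d_*$ whenever $d_W$ is small. The pairs computed in [5] attain the right side, and those of Step 5 attain the left side up to a constant. The latter are not homogeneous, which Definition 1 allows.

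## 5 Generalized Gamma Completely Random Measures

We now assume that

$$\rho(s)\asymp s^{-1-\sigma}\quad\text{as }s\to0,\qquad\text{for some }\sigma\in(0,1). \tag{14}$$

This covers the generalized Gamma CRM, $\rho(s)\propto s^{-1-\sigma}e^{-bs}$ with $b>0$, and the stable-beta CRM. For $L\ge2$ define

$$r_\sigma(L)=\begin{cases}L^{1-\sigma-1/\sigma},&\sigma<1/2,\\ L^{-3/2}\log L,&\sigma=1/2,\\ L^{\sigma-1/\sigma},&\sigma>1/2.\end{cases}$$

**Theorem 3.** *Let $\tilde\mu_1$ be as in Definition 1, with $\rho$ satisfying (14). As $\varepsilon\to0$,*

$$\omega(\varepsilon)\asymp\Omega(\varepsilon)\asymp r_\sigma(\log(1/\varepsilon)).$$

The extremal example replaces part of the small jumps by a Gaussian quadrature. Moment matching and quadrature are established ways to approximate Lévy processes [10, 17]. What we need to show is that the law moves exponentially little while the tail integral moves as much as Theorem 1 permits.

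*Proof.* For an integer $n\ge2$ let $R=n^{1/\sigma}$ and $\ell=n/R$, so that $\ell\to0$ as $n\to\infty$. Direct integration gives

$$I_n:=\frac{\ell^{1-\sigma}}n\int_{n^{-2}}^1u^{-1/2-\sigma}\,du\ \asymp\ r_\sigma(n).$$

*Step 1: upper bounds.* Suppose that $\nu_1\in\mathscr L$ satisfies $\psi_1(z)\le Bz^\sigma$ for all $z>0$. Then $U_1(s)\le2Bs^{-\sigma}$ and $\psi_1(R)\le Bn$. The weight $w=w_{R,n}$ equals $s$ up to $\ell/n^2$, equals $\sqrt{s\ell}/n$ from there up to $\ell$, and is constant afterwards. Hence

$$\int w\,d\nu_1=\int w'U_1\le C(\ell/n^2)^{1-\sigma}+CI_n\le CI_n.$$

Theorem 1 gives, for every $\nu_2\in\mathscr L$ and with $C$ depending only on $B$ and $\sigma$,

$$W_*(\nu_1,\nu_2)\le Cr_\sigma(n)+e^{Cn}\,W(P_1,P_2). \tag{15}$$

By (14) and the finiteness of the mean, one value of $B$ works for all $\nu_1=t\rho$ with $t\le\theta$. Take $n=\lfloor c\log(1/\varepsilon)\rfloor$, with $c$ so small that $e^{Cn}\varepsilon\le\sqrt\varepsilon$. Both upper bounds follow.

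*Step 2: the example.* Choose $c_1>0$ such that, for all large $n$, the measure $\lambda(ds)=c_1s^{-1-\sigma}\mathbb 1_{(0,\ell]}(s)\,ds$ satisfies $\lambda\le\rho/2$. Define $\lambda'$ by requiring that $s\lambda'(ds)$ be the $n$-point Gaussian quadrature of $s\lambda(ds)$. This rule has positive weights, has its nodes in $(0,\ell)$, and is exact up to degree $2n-1$ [16, Sect. 3.4]. Thus

$$\int s^j\,d\lambda'=\int s^j\,d\lambda\qquad(1\le j\le2n). \tag{16}$$

Pick $x_0$ with $A(x_0)=\theta/2$, and give $\tilde\mu_2$ the intensity

$$\rho(s)\,ds\,\alpha(dy)+(\lambda'-\lambda)(ds)\,\mathbb 1_{\{y>x_0\}}\,\alpha(dy).$$

With $V^\circ=U_{\lambda'}-U_\lambda$, we have $U_{2,x}-U_{1,x}=(A(x)-\theta/2)_+V^\circ$. We allow $x=+\infty$, which corresponds to the total masses.

*Step 3: the laws are close.* The function $V^\circ$ is supported in $[0,\ell]$ and $\|V^\circ\|\le C$. By (2) and (16), it is orthogonal to the polynomials of degree less than $2n$. Taylor's formula gives

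$$|\hat V^\circ(\xi)|\le C\frac{(\ell|\xi|)^{2n}}{(2n)!}\le C(e/4)^{2n}\qquad(|\xi|\le R/2).$$

Let $\nu_0=\theta\rho/2$. By (14),

$$|\phi_0(\xi)|\le\exp\Big(-\int_0^{1/|\xi|}(1-\cos\xi s)\,\nu_0(ds)\Big)\le Ce^{-c|\xi|^\sigma}.$$

Splitting the next integral at $|\xi|=R/2$ and using $R^\sigma=n$, we obtain

$$\int(1+|\xi|)\,|\hat V^\circ\phi_0|\,d\xi\le Ce^{-cn}. \tag{17}$$

By Fourier inversion, $H=V^\circ*P_0$ satisfies $|H|\le Ce^{-cn}$. It is supported in $[0,\infty)$ and $\int s|H(s)|\,ds\le C$. Splitting its integral at $s=e^{cn/2}$ gives $\|H\|\le Ce^{-cn/2}$.

For $x>x_0$, both $\nu_{1,x}$ and $\nu_{2,x}$ dominate $\nu_0$, and for $x\le x_0$ they coincide. So (3) yields

$$W(P_{\nu_{1,x}},P_{\nu_{2,x}})\le Ce^{-cn/2}\qquad\text{for all }x\le+\infty. \tag{18}$$

*Step 4: the tails are far apart.* The nodes are $\ell\sin^2(\vartheta_j/2)$, where $0<\vartheta_1<\dots<\vartheta_n<\pi$ and the $\cos\vartheta_j$ are the zeros of the Jacobi polynomial of degree $n$ with parameters $(-\sigma,0)$. For fixed parameters greater than $-1$, one has $|n\vartheta_j-j\pi|\le C$ uniformly in $j$ and $n$ [16, Theorem 8.9.1]. Since $\sin(\vartheta/2)\ge\vartheta/\pi$, at most $n\sqrt t+C$ nodes lie in $[0,\ell t]$.

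Let $t\in[n^{-2},1]$. The nodes cut $[\ell t/2,\ell t]$ into at most $Cn\sqrt t$ intervals, of lengths $d_j$. Inside each of them,

$$(V^\circ)'(s)=c_1s^{-1-\sigma}\ge c_1(\ell t)^{-1-\sigma}.$$

A function with derivative at least $a>0$ on an interval of length $d$ has $L^1$ norm at least $ad^2/4$ there. By the Cauchy–Schwarz inequality,

$$\int_{\ell t/2}^{\ell t}|V^\circ|\ge c(\ell t)^{-1-\sigma}\sum_jd_j^2\ge c\,\frac{(\ell t)^{1-\sigma}}{n\sqrt t}.$$

Summing over the dyadic values of $t$ in $[n^{-2},1]$ gives

$$\|V^\circ\|\ge cI_n\ge c\,r_\sigma(n). \tag{19}$$

With $n=\lceil C\log(1/\varepsilon)\rceil$, estimates (18) and (19) prove both lower bounds. ∎

*Remark 2.* The atoms of $\lambda'$ can be spread over short intervals with an arbitrarily small change in $W_*$, and hence in $W$. Theorems 2 and 3 therefore remain true if the competitors must be infinitely active with diffuse Lévy measures, as in [5].

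*Remark 3.* The integral $I_n$ explains the transition. For $\sigma<1/2$ most of the discrepancy comes from jumps of size about $\ell$. For $\sigma>1/2$ it comes from jumps of size about $\ell/n^2$. In the inverse Gaussian case all dyadic scales in between contribute equally.

The same estimates determine how well a Lévy measure can be learned, in the distance $W_*$, from independent copies of a total mass.

**Corollary 2.** *Fix $\sigma\in(0,1)$ and $B>0$. Let $\mathscr C$ consist of the $\nu\in\mathscr L$ with $\int s^2\,d\nu\le B$ and $\psi_\nu(z)\le Bz^\sigma$ for all $z>0$. For estimators $\nu^{(m)}$ based on $m$ independent observations from $P_\nu$, as $m\to\infty$,*

$$\inf_{\nu^{(m)}}\ \sup_{\nu\in\mathscr C}\ \mathbb E\,W_*(\nu^{(m)},\nu)\asymp r_\sigma(\log m),$$

*with constants depending only on $B$ and $\sigma$.*

*Proof.* Let $\mathbb P_m$ be the empirical law. On $\mathscr C$ the second moment of $P_\nu$ is bounded. Splitting the integral of the difference of the distribution functions at $m^{1/4}$ therefore gives $\mathbb E\,W(\mathbb P_m,P_\nu)\le Cm^{-1/4}$.

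Fix a $W_*$-dense sequence in $\mathscr L$. Let $\nu^{(m)}$ be its first element that minimizes $\nu'\mapsto W(\mathbb P_m,P_{\nu'})$ up to $1/m$. Since $W\le W_*$,

$$W(P_{\nu^{(m)}},P_\nu)\le2W(\mathbb P_m,P_\nu)+1/m.$$

Taking expectations in (15), with $\nu_1=\nu$ and $n=\lfloor c\log m\rfloor$, proves the upper bound.

For the lower bound, let $\theta=1$ and let $\rho$ be a multiple of $s^{-1-\sigma}e^{-s}$ small enough to lie in $\mathscr C$. Set $\nu_1=\rho$ and $\nu_2=\rho+(\lambda'-\lambda)/2$. Their second moments agree by (16). The integral of a smooth function minus its $n$-point Gaussian quadrature is a positive multiple of its $2n$th derivative at some point [7, Sect. 2.7]. The even derivatives of $s\mapsto(1-e^{-zs})/s$ are positive, so $\psi_{\lambda'}\le\psi_\lambda$. Hence $\nu_2\in\mathscr C$.

By (3) and (17), the densities of $P_1$ and $P_2$ differ by at most $Ce^{-cn}$. Their means are bounded, so $\|P_1-P_2\|\le Ce^{-cn/2}$, as in Step 3 above. With $n=\lceil C\log m\rceil$ we get $\|P_1^{\otimes m}-P_2^{\otimes m}\|\le1$. Le Cam's two-point inequality bounds the minimax risk below by $W_*(\nu_1,\nu_2)/4$, which is at least $c\,r_\sigma(\log m)$ by (19). ∎
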